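# A Short Proof that Missing Data Can Hurt More than Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of the theorem of Fulk, Jain and Osherson [6] that separates noisy from incomplete data. The theorem provides a class of recursive functions that can be identified exactly despite any finite amount of false data, but cannot be identified, even up to finitely many errors, when one true datum may be missing. As a consequence, strictly more classes of languages are identifiable from noisy text than from imperfect text. Our proof consists of one standard diagonalization and a learner that compares two numbers. It assumes no results from learning theory.

# 1 Introduction

Suppose that a learner is shown the graph of an unknown recursive function, one point at a time, and guesses a program after each point. In Gold's model [7] the learner succeeds if its guesses settle on a single correct program. Languages are learned in the same way, with elements of the language as data and grammars as guesses.

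Osherson, Stob and Weinstein [10] studied this model when the data contain finitely many false items (noisy text), lack finitely many true items (incomplete text), or suffer from both defects (imperfect text). Their open question 5.4.3A asks whether imperfect text is strictly worse for a machine than noisy text. Fulk, Jain and Osherson answered it by proving $\mathbf{N}^*\mathbf{Ex}-\mathbf{In}^1\mathbf{Ex}^*\neq\emptyset$ [6, Theorem 10 and Corollary 11]. This is the leading result of their paper, whose other results concern independent questions.

Their proof transforms every recursive function $f$ into a function $f'$. The value $f'(0)$ encodes the minimal program for $f$, together with a table giving the first error of each smaller program. The other values of $f'$ repeat each value of $f$ infinitely often. The learner recovers $f$ from the repetitions, tests the competing tables in the limit, selects the largest program whose table survives, and then recomputes the true table. The negative half is a reduction to the theorem of [1, 2] that no machine identifies all recursive functions up to finitely many errors.

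In this paper we show that a diagonalization of the kind used for that last theorem already yields the whole separation. We try to force a given machine to change its mind forever. If the attempt gets stuck, we record at argument $0$ the number of stages completed. Noise may conceal this number, but it cannot keep a learner from obtaining an upper bound on it, and a construction that passes the bound will never get stuck. Minimal programs, error tables, the repetition code and the reduction are then unnecessary.

Section 2 fixes notation. Section 3 gives the proof and ends with the sources of its ingredients.

# 2 Preliminaries

## 2.1 Notations

We mostly use the notation of [6]. The natural numbers are $N=\{0,1,2,\ldots\}$, and $\langle\cdot,\cdot\rangle$ is a computable bijection from $N^2$ to $N$. The symbol $\subset$ means proper inclusion. In a fixed acceptable programming system, program $i$ computes the partial function $\varphi_i$, whose domain is $W_i$.

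The letters $a,b$ range over $N\cup\{*\}$, and "at most $*$" means "finitely many". For two sets or two partial functions, $=^a$ means that they disagree in at most $a$ places. The graph of a total function $f$ is $L_f=\{\langle x,f(x)\rangle\mid x\in N\}$.

We write $\Lambda$ for the empty sequence, $\diamond$ for concatenation, and $c^\infty$ for $(c,c,\ldots)$. A total function $f$ is identified with the sequence $(f(0),f(1),\ldots)$.

## 2.2 Fundamental Learning Paradigms

A *text* $T$ is an infinite sequence over $N\cup\{\#\}$, where $\#$ is a pause symbol. Its first $n$ entries form $T[n]$. The *content* of a finite or infinite sequence is the set of numbers occurring in it.

An *inductive inference machine* (IIM) is a total computable map $\mathbf{M}$ from finite sequences over $N\cup\{\#\}$ to $N$. It *converges to $i$ on $T$* if $\mathbf{M}(T[n])=i$ for all large $n$. We fix an effective list $\mathbf{M}_0,\mathbf{M}_1,\ldots$ of all partial computable maps from such sequences to $N$. Every IIM occurs in this list.

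# 3 Separating Noisy Text from Incomplete Text

We first recall the criteria of [4, 6, 10].

**Definition 1** A text $T$ is *$a$-imperfect* for $L$ if $\mathrm{content}(T)=^a L$. Such a text is *$a$-noisy* for $L$ if also $\mathrm{content}(T)\supseteq L$, and *$a$-incomplete* for $L$ if also $\mathrm{content}(T)\subseteq L$.

**Definition 2** Let $\mathbf{M}$ be an IIM.

(a) $\mathbf{M}$ $\mathbf{N}^a\mathbf{Ex}^b$-*identifies* a recursive function $f$ if, on every $a$-noisy text for $L_f$, it converges to some $i$ with $\varphi_i=^b f$.

(b) $\mathbf{M}$ $\mathbf{N}^a\mathbf{TxtEx}^b$-*identifies* an r.e. language $L$ if, on every $a$-noisy text for $L$, it converges to some $i$ with $W_i=^b L$.

For incomplete and imperfect texts we replace $\mathbf{N}$ by $\mathbf{In}$ and $\mathbf{Im}$, respectively. The name of a criterion also denotes the collection of classes all of whose members are so identified by a single IIM. The superscript $b=0$ is omitted.

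**Theorem 3** [6] $\mathbf{N}^*\mathbf{Ex}-\mathbf{In}^1\mathbf{Ex}^*\neq\emptyset$.

The answer to the question in [10] follows.

**Corollary 4** [6] $\mathbf{Im}^*\mathbf{TxtEx}\subset\mathbf{N}^*\mathbf{TxtEx}$.

**Proof of Theorem 3.** For a finite or infinite sequence of numbers $\alpha=(y_1,y_2,\ldots)$, put
$$\widehat{\alpha}=(\langle 1,y_1\rangle,\langle 2,y_2\rangle,\ldots).$$
If $f=(y)\diamond\alpha$, then $\widehat{\alpha}$ is a $1$-incomplete text for $L_f$. We call this text $T_f$.

For each $e$ we construct a chain of finite sequences over $\{2e,2e+1\}$. Start with $\sigma_{e,0}=\Lambda$. Given $\sigma_{e,s}$, search by dovetailing for a proper extension $\tau$ over $\{2e,2e+1\}$ such that $\mathbf{M}_e(\widehat{\tau})$ and $\mathbf{M}_e(\widehat{\sigma_{e,s}})$ are defined and different. Let $\sigma_{e,s+1}$ be the first $\tau$ found. If there is none, the search runs forever and the chain ends at $\sigma_{e,s}$.

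Let $\mathcal{C}=\bigcup_e\mathcal{C}_e$, where $\mathcal{C}_e$ is defined as follows.

*Case 1: the chain for $e$ is infinite.* Then $\mathcal{C}_e$ consists of the single function
$$f_e=(0)\diamond\bigcup_s\sigma_{e,s}.$$

*Case 2: the chain for $e$ ends at $\sigma_{e,s}$.* Then $\mathcal{C}_e$ consists of the two functions
$$g_{e,s,c}=(s)\diamond\sigma_{e,s}\diamond c^\infty,\qquad c\in\{2e,2e+1\}.$$

The chains are generated effectively in $e$. Hence, by the s-m-n theorem, there are total recursive functions $p$ and $q$ such that $p(e)$ is a program for $f_e$ in Case 1, and $q(e,s,c)$ is a program for $g_{e,s,c}$ in Case 2. These programs simply run the construction as far as they need it. In particular, every member of $\mathcal{C}$ is recursive.

**Claim 5** $\mathcal{C}\notin\mathbf{In}^1\mathbf{Ex}^*$.

**Proof.** Let $\mathbf{M}_e$ be an IIM. In Case 1 it changes its mind infinitely often on $T_{f_e}$.

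In Case 2 the last search fails, so $\mathbf{M}_e$ converges to the same program $\mathbf{M}_e(\widehat{\sigma_{e,s}})$ on $T_g$ for both $g\in\mathcal{C}_e$. These two functions differ at infinitely many arguments, so no program computes a finite variant of both. □ (Claim 5)

**Claim 6** $\mathcal{C}\in\mathbf{N}^*\mathbf{Ex}$.

**Proof.** On input $T[n]$, the machine $\mathbf{M}$ outputs $0$ if $\mathrm{content}(T[n])$ is empty. Otherwise it computes:

- a pair $\langle x_n,c_n\rangle\in\mathrm{content}(T[n])$ with $x_n$ as large as possible, and $e_n=\lfloor c_n/2\rfloor$;
- the bound $m_n=\max(\{0\}\cup\{y\mid\langle 0,y\rangle\in\mathrm{content}(T[n])\})$;
- the number $s_n$ of searches completed in the first $n$ steps of the construction for $e_n$.

It then outputs
$$\mathbf{M}(T[n])=\begin{cases}p(e_n), & \text{if } s_n>m_n;\\ q(e_n,s_n,c_n), & \text{otherwise.}\end{cases}$$

Let $f\in\mathcal{C}_e$, and let $T$ be a $*$-noisy text for $L_f$. The content of $T$ consists of all of $L_f$ and finitely many other pairs. Hence $x_n\to\infty$, and for all large $n$ we have $c_n=f(x_n)\in\{2e,2e+1\}$ and thus $e_n=e$. For the same reason, $m_n$ settles on a finite value $m\geq f(0)$.

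In Case 1, $s_n\to\infty$. So eventually $s_n>m$, and $\mathbf{M}$ converges to $p(e)$, a program for $f$.

In Case 2, write $f=g_{e,s,c}$. For all large $n$ we have $c_n=c$ and $s_n=s=f(0)\leq m_n$. So $\mathbf{M}$ converges to $q(e,s,c)$, a program for $f$. □ (Claim 6) ▮ (Theorem 3)

**Proof of Corollary 4.** The inclusion holds because every $*$-noisy text is $*$-imperfect. For strictness, let $\mathcal{L}=\{L_f\mid f\in\mathcal{C}\}$. A program for $f$ can be translated effectively into a grammar for $L_f$, so Claim 6 gives $\mathcal{L}\in\mathbf{N}^*\mathbf{TxtEx}$.

In the other direction, translate a grammar $i$ into the program $u(i)$ that, on input $x$, enumerates $W_i$ until a pair $\langle x,y\rangle$ appears and then outputs $y$. If $W_i=^*L_f$, then $\varphi_{u(i)}=^*f$. So if an IIM $\mathbf{M}$ $\mathbf{Im}^*\mathbf{TxtEx}$-identified $\mathcal{L}$, then $u\circ\mathbf{M}$ would $\mathbf{In}^1\mathbf{Ex}^*$-identify $\mathcal{C}$, contrary to Claim 5. ▮ (Corollary 4)

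Several ingredients come from earlier work. Forcing mind changes, and exploiting a machine that stops changing its mind, is the classical method of Gold [7], Blum and Blum [1], and Case and Smith [2]. Reserving a labelled part of the class for each machine is also standard; see, for example, [6, Theorem 23]. From the proof in [6] we keep the ideas of placing the essential information at argument $0$ and taking a maximum over the candidates that the text offers. Upper bounds as advice to a learner go back to Freivalds and Wiehagen [3], who bound the minimal program. Our contribution is to use the stage count of the diagonalization as the advice. The candidates then need no testing, and the simulation itself recovers $f(0)$.

Noise and omission are compared further in [4, 5, 8, 9]. The proof in [6] is the simplest earlier proof of Theorem 3 known to us, though we have not been able to compare with the full texts of those four works.

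# 4 Conclusions

We have proved the separation of [6] at full strength from a single diagonalization. We close by noting that some argument against computable learners is unavoidable, since the separation disappears when learners may be arbitrary maps.

Indeed, suppose that some map identifies a nonempty class $\mathcal{S}$ of recursive functions from $*$-noisy texts. Distinct $f,g\in\mathcal{S}$ cannot satisfy $f=^*g$, since a text with content $L_f\cup L_g$ would then be $*$-noisy for both. List the countably many pairs $(f,D)$ with $f\in\mathcal{S}$ and $D\subseteq N$ finite. On input $T[n]$, take the first pair with $\mathrm{content}(T[n])\subseteq L_f\cup D$ and output the least program for $f$. On a $*$-imperfect text for $L_g$ with $g\in\mathcal{S}$, the choice settles on the first pair with $\mathrm{content}(T)\subseteq L_f\cup D$. Then $L_g-L_f$ is finite, so $f=^*g$, and therefore $f=g$.
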